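## MODIFIED TIKHONOV REGULARIZATION WITH HIGHER ORDER RATES FOR NONLINEAR ILL-POSED PROBLEMS IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Neubauer's modification of Tikhonov regularization reaches the rate $O(\delta)$ in the Bregman distance with a parameter that depends on the noise level alone. We replace its penalty $R$ by an iterated slope of $R$. The new method keeps this rate and converges faster for smoother solutions. If the data space is $s$-smooth and a standard nonlinearity and smallness condition holds on a sublevel set of $R$, source conditions of increasing strength give $o(\delta)$ and rates up to $O(\delta^{2-1/s})$. If, moreover, the data space is a Hilbert space, $R$ is strongly convex, and the operator and the conjugate of $R$ are smooth enough, a source condition of depth $m$ gives $O(\delta^{2-2^{1-m}})$. One a-priori parameter choice serves for all these rates.

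**1. Introduction.** This paper deals with ill-posed equations

$$F(x)=y\tag{1.1}$$

for a nonlinear operator $F:\mathcal D(F)\subset X\to Y$ acting between Banach spaces. Instead of $y$ we are given $y^\delta$ with $\|y^\delta-y\|\le\delta$. In Tikhonov regularization one picks a convex penalty $R$ and minimizes

$$\tfrac1p\|F(x)-y^\delta\|^p+\alpha R(x).\tag{1.2}$$

The deviation from an $R$-minimizing solution $x^\dagger$ is measured by the Bregman distance $D_\xi(x,x^\dagger):=R(x)-R(x^\dagger)-\langle\xi,x-x^\dagger\rangle$, where $\xi$ is a subgradient of $R$ at $x^\dagger$.

Variational source conditions [3, 7, 10] give rates up to $O(\delta)$, also for a-posteriori choices of $\alpha$ [11]. Faster rates were found in [9, 18, 20]. If $Y$ is $s$-smooth and $R$ is smooth enough, a source condition of second order gives $O(\delta^{2s/(s+1)})$, provided that $\alpha$ is tuned to this condition. For $s=2$ this is $O(\delta^{4/3})$, the rate at which (1.2) saturates in Hilbert spaces [5].

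For linear $F$, Grasmair [8] obtained the intermediate rates. Sprung and Hohage [22] reached third order, i.e., $O(\delta^{3/2})$ for Hilbert data, by a Bregman iteration with tuned $\alpha$; see also [16]. Between Hilbert spaces, Newton type methods attain higher orders also for nonlinear $F$ [2, 12]. We know of no published result that goes beyond source conditions of second order for nonlinear problems in Banach spaces.

Tuning $\alpha$ requires knowledge of $x^\dagger$, and an a-posteriori rule requires many minimizations. Neubauer [19] avoided both by using the functional

$$\big|\,\|F(x)-y^\delta\|-\delta\,\big|^p+\beta R(x).\tag{1.3}$$

His main result [19, Theorem 2.5] is the rate $O(\delta)$ under a linear variational source condition, for every $\beta=O(\delta^p)$. He also observed that (1.3) amounts to a discrepancy principle for linear problems in Hilbert spaces, so that nothing faster can be expected from it.

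We show that this barrier disappears if $R$ is replaced by its slope with respect to the distance $\|F(x)-F(\bar x)\|$, or by an iterate of this slope. With parameters that depend only on $\delta$, a single functional yields the following rates.

(i) Under the assumptions of [19] the rate is $O(\delta)$. Under a variational source condition with concave $\varphi$ it is $O(\varphi(\delta))$ (Theorem 2.5).

(ii) Let $Y$ be $s$-smooth and $\xi=F'(x^\dagger)^\#w$ with $w\ne0$, and let the usual nonlinearity and smallness condition hold on a sublevel set of $R$. If $w$ has minimal norm, the rate is $o(\delta)$. Conditions of second and third order give rates up to $O(\delta^{2-1/s})$ (Theorem 2.6). Under the third order condition, no method can raise this exponent in general.

(iii) Let, in addition, $Y$ be a Hilbert space, $R$ strongly convex, $F'$ Lipschitz continuous, and $F$ and $R^*$ locally of class $C^{m+1}$. Then a source condition of depth $m$ gives $O(\delta^{2-2^{1-m}})$ (Theorem 2.10). Only the first source element has to be small. For infinitely smooth $F$ and $R^*$ there is thus no saturation.

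The price is a penalty that is harder to evaluate than $R$. Apart from an explicit form of the first slope, we do not address the numerical realization.

For linear problems in Hilbert spaces our penalties are norms of a Hilbert scale. The method then rests on Natterer's observation [17] that oversmoothing does no harm; see [15] for Banach scales and [13] for adaptive methods based on source representations. The function $V_0$ below was used for linear problems by Miller [14], and slopes are a standard tool in metric analysis [1].

Section 2 contains the method and its analysis. In Section 3 we return to the integral equations studied in [19].

**2. Tikhonov regularization with iterated slopes.** The following conditions, all of which are among those of [19], are assumed throughout.

(H1) $X$ and $Y$ are real reflexive Banach spaces, $R:X\to[0,\infty]$ is convex and lower semicontinuous, and $1\le p<\infty$.

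(H2) $F$ is weakly sequentially closed. The set $\mathcal D:=\{x\in\mathcal D(F):R(x)<\infty\}$ is convex and contains a solution of (1.1).

(H3) A sequence in $\mathcal D$ along which $R$ and $\|F\|$ stay bounded has a weakly convergent subsequence.

For $z\in Y$ let
$$V_0(z):=\inf\{R(x):x\in\mathcal D,\ F(x)=z\}.$$
If $F(x_n)\to z$ and $\limsup R(x_n)\le c<\infty$, then a subsequence converges weakly to some $x$ with $F(x)=z$ and $R(x)\le c$. Hence $V_0$ is lower semicontinuous, and the infimum is attained whenever it is finite. In particular, an $R$-minimizing solution $x^\dagger$ exists.

Let $V:Y\to[0,\infty]$ be proper and lower semicontinuous, and let $\lambda\ge0$. The *slope* $\Lambda_\lambda V(z)$ is the smallest $L\ge0$ such that

$$V(z)\le V(\bar z)+L\|z-\bar z\|+\lambda\|z-\bar z\|^2\quad\text{for all }\bar z\in Y,\tag{2.1}$$

and it is $\infty$ if there is no such $L$. It is finite only where $V$ is finite. Its sublevel sets are intersections of closed sets, so it is lower semicontinuous. Ekeland's principle [4] states that for $V(z)<\infty$ and $L>0$ there is a point $z'$ with

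$$V(z')+L\|z'-z\|\le V(z)\quad\text{and}\quad\Lambda_0V(z')\le L.\tag{2.2}$$

Since $\Lambda_\lambda V\le\Lambda_0V$, the slope is proper, and we may iterate. For $0<\delta<1$ we set

$$\lambda_0:=0,\qquad\lambda_j:=\delta^{-j/(j+1)}\quad(j\ge1),\qquad V_{j+1}:=\tfrac12(\Lambda_{\lambda_j}V_j)^2\quad(j\ge0).$$

For $x\in\mathcal D$ and $j\ge1$ let $L_j(x):=(2V_j(F(x)))^{1/2}$ if $R(x)=V_0(F(x))$, and $L_j(x):=\infty$ otherwise. The functions $V_0$, $V_1$ and $L_1$ do not depend on $\delta$, and $L_1(x)$ is the smallest $L$ with

$$R(x)\le R(\bar x)+L\|F(x)-F(\bar x)\|\quad\text{for all }\bar x\in\mathcal D.\tag{2.3}$$

Our regularized solution is any $x_k^\delta\in\mathcal D$ satisfying

$$f(x_k^\delta)\le\inf_{\mathcal D}f+\eta,\qquad f(x):=\max\{\|F(x)-y^\delta\|-2\delta,\,0\}^p+\beta L_k(x),\tag{2.4}$$

where the integer $k$ and the numbers $\beta,\eta$ are always chosen such that

$$k=k(\delta)\ge1,\qquad0<\beta\le\delta^{p-1+2^k},\qquad0\le\eta\le\beta\delta.\tag{2.5}$$

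Theorems 2.4–2.6 hold for every choice of $k(\delta)$, including $k=1$. Any choice with $k(\delta)\to\infty$ also serves in Theorem 2.10, for all $m$ at once. Generic constants $C$ do not depend on $\delta$, $y^\delta$ or $k$.

We first relate $L_1$ to source conditions. Differentiability of $F$ at $x$ means that a bounded linear operator $F'(x)$ gives the one-sided derivatives in all directions $\bar x-x$, $\bar x\in\mathcal D$, and likewise for $R$. We call $w\in Y^*$ a *source element* of $x$ if $\xi=F'(x)^\#w$ satisfies $D_\xi(\bar x,x)\ge0$ for all $\bar x\in\mathcal D$. Here $\#$ denotes the adjoint. The usual nonlinearity condition

$$\|F(\bar x)-F(x)-F'(x)(\bar x-x)\|\le c_FD_\xi(\bar x,x)\tag{2.6}$$

then implies

$$\big|R(\bar x)-R(x)-\langle w,F(\bar x)-F(x)\rangle-D_\xi(\bar x,x)\big|\le c_F\|w\|D_\xi(\bar x,x).\tag{2.7}$$

**Lemma 2.1.** *Let $F$ be differentiable at $x\in\mathcal D$.*

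(a) *If $R(x)\le R(\bar x)+L\|F'(x)(\bar x-x)\|$ for all $\bar x\in\mathcal D$, then $x$ has a source element with $\|w\|\le L$. This applies to $L=L_1(x)$ whenever $L_1(x)<\infty$.*

(b) *Let $w$ be a source element of $x$, and let (2.6) hold with $c_F\|w\|\le1$ for all $\bar x\in\mathcal D$ with $R(\bar x)\le R(x)$. Then $L_1(x)\le\|w\|$.*

*Proof.* In (a), $x$ minimizes the sum of the restriction of $R$ to $\mathcal D$ and a continuous convex function. The sum and chain rules for subdifferentials provide $w$. For the second assertion, insert $x+\theta(\bar x-x)$ into (2.3), use the convexity of $R$, divide by $\theta$ and let $\theta\downarrow0$.

In (b), (2.7) gives $R(x)\le R(\bar x)+\|w\|\|F(x)-F(\bar x)\|$ if $R(\bar x)\le R(x)$. For all other $\bar x$ this inequality is trivial. $\square$

*Remark 2.2.* Suppose that $F$ is differentiable on $\mathcal D$, that (2.6) holds for all $x,\bar x\in\mathcal D$ and all source elements of $x$, and that $x^\dagger$ has a source element with $c_F\|w\|<1$. For $k=1$ and small $\delta$ it then suffices to minimize, up to $\eta$,
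$$\max\{\|F(x)-y^\delta\|-2\delta,\,0\}^p+\beta\|w\|$$
over all pairs $(x,w)$ such that $w$ is a source element of $x$. Indeed, by Lemma 2.1(a) this infimum is at most $\inf f$. Comparison with $x^\dagger$ shows that an $\eta$-minimizer satisfies $c_F\|w\|<1$, so it solves (2.4) by Lemma 2.1(b).

In general $L_k(x^\dagger)=\infty$. The next lemma shows that (2.4) nevertheless controls all lower slopes, with constants that do not grow with $k$. If $V_j(y)<\infty$, let

$$\psi_j(\delta):=\sup_{z\in Y}\frac{V_j(y)-V_j(z)}{\max\{\|z-y\|,\delta\}}.$$

Clearly $0\le\delta\psi_j(\delta)\le V_j(y)$. For $j=0,1$ we even have $\delta\psi_j(\delta)\to0$. To see this, use lower semicontinuity for $\|z-y\|\le\sqrt\delta$ and $V_j\ge0$ for the other $z$.

**Lemma 2.3.** *There are $\delta_0>0$ and numbers $C_j$, depending only on $j$, such that for all $\delta\le\delta_0$ and all $k\ge1$*

$$\|F(x_k^\delta)-y\|\le4\delta,\qquad R(x_k^\delta)=V_0(F(x_k^\delta)),\qquad L_k(x_k^\delta)\le L_k(x^\dagger)+\delta,\tag{2.8}$$

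*and, whenever $0\le j<k$ and $V_j(y)<\infty$,*

$$V_j(F(x_k^\delta))\le V_j(y)+C_j\,\delta\,(\psi_j(\delta)+1).\tag{2.9}$$

*Proof.* Let $\delta\le1/50$. The last assertion of (2.8) follows from $f(x^\dagger)=\beta L_k(x^\dagger)$. Fix $j<k$ with $V_j(y)<\infty$ and define numbers $B_i\ge1$ by
$$B_{j+1}:=2^{j+1}\psi_j(\delta)+1,\qquad B_{i+1}:=2^{i+1}B_i^2/\delta\quad(j<i<k).$$
Starting from $z_j:=y$, let $z_{i+1}$ be the point given by (2.2) for $V=V_i$, $z=z_i$ and $L=B_{i+1}$. Then $V_i(z_i)\le\frac12B_i^2$ for $j<i\le k$.

The first step satisfies
$$B_{j+1}\|z_{j+1}-y\|\le\psi_j(\delta)\max\{\|z_{j+1}-y\|,\delta\}.$$
As $B_{j+1}>\psi_j(\delta)$, the maximum equals $\delta$, and so $\|z_{j+1}-y\|\le2^{-j-1}\delta$. The later steps satisfy $\|z_{i+1}-z_i\|\le V_i(z_i)/B_{i+1}\le2^{-i-1}\delta$. Hence $\|z_i-y\|\le\delta$ for all $i$. Since $V_k(z_k)$ is finite, so is $V_0(z_k)$, and $z_k=F(x)$ for some $x$ with $L_k(x)\le B_k$. The first term of $f$ vanishes at this $x$. Therefore

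$$f(x_k^\delta)\le\beta B_k+\eta\le2\beta B_k.\tag{2.10}$$

We first use this with $j=0$. The numbers $b_i:=2^{i+2}B_i/\delta$ satisfy $b_{i+1}=b_i^2$. Since $\delta\psi_0(\delta)\to0$, we have $b_1\le\delta^{-2}$ below some $\delta_0$ that does not depend on $k$. Thus $2B_k\le\delta b_k\le\delta^{1-2^k}$, and (2.5) gives $f(x_k^\delta)\le\delta^p$. This proves the first two assertions of (2.8).

Now let $j$ be arbitrary again. Put $z:=F(x_k^\delta)$ and $\kappa_i:=L_i(x_k^\delta)/B_i$. By (2.10), $\kappa_k\le2$. For $j<i<k$ we apply (2.1) with $\bar z=z_i$. Since $\|z-z_i\|\le5\delta$ and $\lambda_i\le1/\delta$, we get
$$\tfrac12\kappa_i^2B_i^2=V_i(z)\le\tfrac12B_i^2+5\delta\,\kappa_{i+1}B_{i+1}+25\delta.$$
It follows that $\kappa_i^2\le2+20\cdot2^i\kappa_{i+1}$. Downward induction yields $\kappa_i\le41\cdot2^i$ for $j<i\le k$, whatever the value of $k$. Finally, (2.1) with $\bar z=y$ gives
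$$V_j(z)\le V_j(y)+4\delta\,\kappa_{j+1}B_{j+1}+16\delta,$$
and this implies (2.9). $\square$

**Theorem 2.4.** *Problem (2.4) has a solution if $\eta>0$. It also has one for $\eta=0$ if $\delta\le\delta_0$ and $F$ maps weakly convergent sequences in $\mathcal D$ to strongly convergent ones.*

*Every sequence of regularized solutions with $\delta\to0$ has a subsequence that converges weakly to an $R$-minimizing solution $\bar x$, with $R(x_k^\delta)\to R(\bar x)$. The convergence is strong if, as assumed in [19], $x_n\rightharpoonup\bar x$ and $R(x_n)\to R(\bar x)$ imply $x_n\to\bar x$.*

*Proof.* The case $\eta>0$ is clear. The elements of a minimizing sequence eventually solve (2.4) with $\eta=\beta\delta$, so $R$ and $\|F\|$ are bounded along it by Lemma 2.3. Under the additional assumption, the images of a subsequence converge strongly to some $z$. As $V_k$ is lower semicontinuous, any $x$ with $F(x)=z$ and $R(x)=V_0(z)$ minimizes $f$.

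As $\delta\to0$, Lemma 2.3 with $j=0$ gives $F(x_k^\delta)\to y$ and $\limsup R(x_k^\delta)\le R(x^\dagger)$. The remaining assertions follow from (H1)–(H3). $\square$

We come to convergence rates and begin with the variational source condition.

(H4) There are $\xi\in\partial R(x^\dagger)$, $c_1\in[0,1)$, $\rho>0$ and a concave, strictly increasing function $\varphi$ with $\varphi(0)=0$ such that
$$\langle\xi,x^\dagger-x\rangle\le c_1D_\xi(x,x^\dagger)+\varphi(\|F(x)-y\|)$$
whenever $x\in\mathcal D$, $R(x)\le R(x^\dagger)+\rho$ and $\|F(x)-y\|\le\rho$.

A linear $\varphi$ gives the condition of [19, Theorem 2.5]. The rates in the next theorem are known for (1.2), so its role is to show that nothing is lost by changing the penalty.

**Theorem 2.5.** *If (H4) holds, then $D_\xi(x_k^\delta,x^\dagger)=O(\varphi(\delta))$ and $\|F(x_k^\delta)-y\|=O(\delta)$.*

*Proof.* The inequality in (H4) is equivalent to
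$$(1-c_1)D_\xi(x,x^\dagger)\le R(x)-R(x^\dagger)+\varphi(\|F(x)-y\|).$$
Hence $V_0(y)-V_0(z)\le\varphi(\|z-y\|)$ for $\|z-y\|\le\rho$. By concavity, $\psi_0(\delta)\le\max\{\varphi(\delta)/\delta,R(x^\dagger)/\rho\}$ and $\delta=O(\varphi(\delta))$. Lemma 2.3 now gives $R(x_k^\delta)\le R(x^\dagger)+O(\varphi(\delta))$. It also shows that (H4) applies to $x_k^\delta$ for small $\delta$. Since $\varphi(4\delta)\le4\varphi(\delta)$, the assertion follows. $\square$

Rates beyond $O(\delta)$ are based on the following two conditions.

(H5) $A:=F'(x^\dagger)$ exists, and $x^\dagger$ has a source element $w\ne0$. With $\xi:=A^\#w$, $x=x^\dagger$ and $c_F\|w\|<1$, inequality (2.6) holds on $U:=\{\bar x\in\mathcal D:R(\bar x)\le R(x^\dagger)+\rho\}$ for some $\rho>0$.

(H6) $Y$ is $s$-smooth for some $s\in(1,2]$, i.e., $\|z+e\|+\|z-e\|\le2+c_Y\|e\|^s$ for all $z,e\in Y$ with $\|z\|=1$.

Condition (H5) is the one in [19, Remark 2.1], except that we need (2.6) on all of $U$ and not only where the residual is small. We abbreviate
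$$D(x):=D_\xi(x,x^\dagger),\qquad G(x):=R(x)-R(x^\dagger)-\langle w,F(x)-y\rangle,\qquad c_0:=1-c_F\|w\|.$$
By (2.7), $c_0D\le G\le2D$ on $U$. For $0<\gamma\le1$ let
$$\nu:=1+\gamma\,\frac{s-1}{s},\qquad\mu:=\frac{\nu}{\nu-\gamma},\qquad\text{so that}\quad\nu=\frac{\mu s}{\mu+s-1}.$$
We consider an approximate source condition of second order, in the spirit of [8, 9], and a condition that reaches third order.

(H7) There are a unit vector $z_w\in Y$ with $\langle w,z_w\rangle=\|w\|$ and points $x_t\in\mathcal D$ such that
$$D(x_t)+t^{1-s}\|A(x_t-x^\dagger)+tz_w\|^s=O(t^\mu)\quad\text{as }t\downarrow0.$$

(H8) $F$ and $R$ are differentiable on $U$. There is a $v\in X$ such that $z_w:=Av$ is a unit vector with $\langle w,z_w\rangle=\|w\|$, and $x^\dagger-tv\in\mathcal D$ for small $t>0$. With $E(x):=\langle R'(x)-\xi,x-x^\dagger\rangle\ge D(x)$, all $x\in U$ satisfy
$$\|(F'(x)-A)(x-x^\dagger)\|\le c_FE(x),$$
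$$\|(F'(x)-A)v\|^s+|\langle G'(x),v\rangle|\le C\big(\|F(x)-y\|^\gamma+E(x)^{\gamma/\nu}\big).$$

In Section 3 we derive (H8) from a range condition.

**Theorem 2.6.** *Let (H5) and (H6) hold.*

(a) *If $w$ has minimal norm among the source elements of $x^\dagger$, then $D_\xi(x_k^\delta,x^\dagger)=o(\delta)$.*

(b) *If (H7) or (H8) holds for some $\gamma\in(0,1]$, then $D_\xi(x_k^\delta,x^\dagger)=O(\delta^\nu)$. For $\gamma=1$ this is $O(\delta^{2-1/s})$.*

*Proof.* Put $\Delta(z):=\|w\|\|z\|-\langle w,z\rangle\ge0$ and $\varepsilon(x):=L_1(x)-\|w\|$. If $L_1(x)<\infty$, then (2.3) can be written as

$$G(x)\le G(\bar x)+\Delta(F(x)-F(\bar x))+\varepsilon(x)\|F(x)-F(\bar x)\|,\qquad\bar x\in\mathcal D.\tag{2.11}$$

For $\|z\|=1$, (H6) gives $\Delta(z+e)+\Delta(z-e)\le2\Delta(z)+c_Y\|w\|\|e\|^s$. As $\Delta$ is nonnegative and positively homogeneous,

$$\Delta(tz+e)\le2t\Delta(z)+c_Y\|w\|\,t^{1-s}\|e\|^s,\qquad t>0.\tag{2.12}$$

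Lemma 2.1(b) shows that $L_1(x^\dagger)\le\|w\|$. By Lemma 2.3, $x_k^\delta\in U$ for small $\delta$, and

$$\varepsilon(x_k^\delta)\le C\delta(\psi_1(\delta)+1)=o(1).\tag{2.13}$$

Here we have used (2.8) if $k=1$, and (2.9) together with $w\neq0$ if $k>1$.

(a) Let $0<\theta<\|w\|$. By Lemma 2.1(a) and the minimality of $w$, there is an $\bar x\in\mathcal D$ with
$$R(\bar x)+(\|w\|-\theta)\|A(\bar x-x^\dagger)\|<R(x^\dagger).$$
Since $D(\bar x)\ge0$, we have $A(\bar x-x^\dagger)\ne0$. Put $v:=(x^\dagger-\bar x)/\|A(x^\dagger-\bar x)\|$ and $x_t:=x^\dagger-tv$. For small $t>0$, convexity gives $x_t\in\mathcal D$ and $R(x_t)\le R(x^\dagger)-(\|w\|-\theta)t$. Together with $D(x_t)\ge0$ this implies $\Delta(Av)\le\theta$. Moreover, $F(x_t)=y-tAv+o(t)$, and hence $G(x_t)\le\theta t+o(t)$.

Take $t=T\delta$ with a fixed $T>0$. Then $F(x_k^\delta)-F(x_t)=tAv+e$ with $\|e\|\le4\delta+o(\delta)$, and (2.11)–(2.13) yield
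$$\limsup_{\delta\to0}\,c_0D(x_k^\delta)/\delta\le3T\theta+4^sc_Y\|w\|T^{1-s}.$$
It remains to let $\theta\to0$ and then $T\to\infty$.

(b) Fix $\varepsilon_0>0$ with $c_F(\|w\|+\varepsilon_0)<1$. For $d>0$ put $t:=d^{\nu-\gamma}=d^{1-\gamma/s}$. Then $t^\mu=t^{1-s}d^s=td^\gamma=d^\nu$, and $d=o(t)$ as $d\to0$. We claim that for small $d$, every $x\in\mathcal D$ with $\|F(x)-y\|\le d$ and $\varepsilon:=\varepsilon(x)\le\varepsilon_0$ satisfies

$$D(x)+t\varepsilon_-\le C(d^\nu+t\varepsilon_+),\tag{2.14}$$

where $\varepsilon_\pm:=\max\{\pm\varepsilon,0\}$. Note first that (2.3) with $\bar x=x^\dagger$ gives $R(x)\le R(x^\dagger)+Cd$. Thus $x\in U$ and $D(x)\le Cd$.

Assume (H7). Then $D(x_t)\le Cd^\nu$ and $\|A(x_t-x^\dagger)+tz_w\|\le Cd$. In particular $R(x_t)\to R(x^\dagger)$, so $x_t\in U$ for small $d$. By (2.6),
$$F(x)-F(x_t)=tz_w+e,\qquad\|e\|\le Cd\le t/2.$$
The norm of this vector lies between $t/2$ and $2t$. Since $\Delta(z_w)=0$, (2.11) and (2.12) give $c_0D(x)\le Cd^\nu+2t\varepsilon_+-t\varepsilon_-/2$, which proves (2.14).

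Now assume (H8), and write $h:=x-x^\dagger$ and $E:=E(x)$. For $\tau\in\{0,t\}$ we let $\bar x$ in (2.3) tend to $x$ along the segment from $x^\dagger-\tau v$. This gives

$$\langle R'(x),h+\tau v\rangle\le(\|w\|+\varepsilon)\|F'(x)(h+\tau v)\|.\tag{2.15}$$

For $\tau=0$ we obtain $E+\langle w,Ah\rangle\le(\|w\|+\varepsilon_0)(\|Ah\|+c_FE)$. As $\|Ah\|\le d+c_FD(x)\le Cd$, it follows that $E\le Cd$ and $\|F'(x)h\|\le Cd$.

Let $N:=d^\gamma+E^{\gamma/\nu}$, which tends to $0$ with $d$. Then $F'(x)(h+tv)=tz_w+e$, where
$$e=F'(x)h+t(F'(x)-A)v,\qquad\|e\|^s\le C(d^s+t^sN)\le Ct^sN.$$
In particular $\|e\|\le t/2$ for small $d$. Furthermore,
$$\langle G'(x),h\rangle=E-\langle w,(F'(x)-A)h\rangle\ge c_0E.$$
We subtract $\langle w,tz_w+e\rangle$ from both sides of (2.15) with $\tau=t$ and use (2.12). The result is
$$c_0E\le t|\langle G'(x),v\rangle|+\Delta(tz_w+e)+\varepsilon\|tz_w+e\|\le CtN+2t\varepsilon_+-t\varepsilon_-/2.$$
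Here $tN=d^\nu+(d^\nu)^{1-\gamma/\nu}E^{\gamma/\nu}$. By Young's inequality, $CtN\le\frac12c_0E+C'd^\nu$, and (2.14) follows again.

From (2.14) we read off that $L_1(x)\ge\|w\|-Cd^\gamma$ whenever $\|F(x)-y\|\le d$ and $d$ is small. Since $L_1(x^\dagger)\le\|w\|$, this implies $V_1(y)-V_1(z)\le C\|z-y\|^\gamma$ near $y$, and hence $\psi_1(\delta)=O(\delta^{\gamma-1})$. By (2.13), $\varepsilon(x_k^\delta)\le C\delta^\gamma$. A second application of (2.14), with $x=x_k^\delta$ and $d=4\delta$, completes the proof. $\square$

*Remark 2.7.* If $z_w=Av$, $x^\dagger-tv\in\mathcal D$ for small $t>0$, and $D(x^\dagger-tv)=O(t^2)$, then (H7) holds with $\mu=2$. We thus recover the rate $O(\delta^{2s/(s+1)})$ of [20] without tuning a parameter.

The larger exponent $2-1/s$ cannot be improved under (H8). Let $X=\ell^2$, $Y=\ell^s$, $R=\frac12\|\cdot\|^2$ and $F(x)=Ax=(2^{-n}x_n)$. For signs $\sigma_n=\pm1$ put
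$$v_n:=\sigma_n2^{-n}/n,\qquad w_n:=\sigma_n(4^{-n}/n)^{s-1},\qquad x_n^\dagger:=2^{-n}w_n.$$
Then $\langle w,Av\rangle=\|w\|\|Av\|$ and $v=A^\#(\sigma_n/n)$. Hence (H5), (H6) and, after normalizing $v$, (H8) hold with $\gamma=1$.

Let the data consist of the first $n-1$ entries of $y$, followed by zeros. The resulting noise level $\delta_n\le C4^{-ns}$ does not depend on the signs. Given any reconstruction method, we choose $\sigma_n$ recursively, opposite to the sign of the $n$th entry of its output for these data. For every $n$ the squared error is then at least $|x_n^\dagger|^2\ge cn^{-2}\delta_n^{2-1/s}$. This excludes every exponent above $2-1/s$.

So far $k=1$ would have been enough. The higher slopes pay off under the following condition, in which $m\ge2$ is an integer.

(H9) $Y$ is a Hilbert space, identified with $Y^*$. On $\mathcal D$, the functional $R$ is strongly convex with modulus $c_R$, and $F'$ exists and has the Lipschitz constant $c_L$. The solution $x^\dagger$ is an interior point of $\mathcal D$ and has a source element. The one of minimal norm, $w_1^\dagger$, satisfies $c_L\|w_1^\dagger\|<c_R$. The operator $F$ is of class $C^{m+1}$ near $x^\dagger$, and the conjugate $R^*$ is of class $C^{m+1}$ near $\xi:=F'(x^\dagger)^\#w_1^\dagger$.

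The modulus is normalized such that Bregman distances on $\mathcal D$ are at least $\frac12c_R\|\bar x-x\|^2$. Thus (2.6) holds on all of $\mathcal D$ with $c_F=c_L/c_R$.

Near $(x^\dagger,w_1^\dagger)$, an element $w_1$ is a source element of $x$ if and only if
$$x=(R^*)'(F'(x)^\#w_1).$$
Strong convexity gives $\|(R^*)''(\xi)\|\le1/c_R$. At $(x^\dagger,w_1^\dagger)$, the derivative of the right-hand side with respect to $x$ therefore has norm less than $1$. By the implicit function theorem, these pairs $(x,w_1)$ form the graph $M_1$ of a $C^m$ map $w_1\mapsto x$ on an open ball around $w_1^\dagger$. We take the ball so small that $c_F\|w_1\|<1$ on it.

For $1\le j<m$ we define $M_{j+1}$ recursively. It consists of all $(\pi,w_{j+1})\in M_j\times Y$ such that $\pi=(x,w_1,\dots,w_j)$ is a critical point of
$$\tfrac12\|w_j\|^2-\langle w_{j+1},F(x)\rangle\quad\text{on }M_j.$$
Lemma 2.8 shows that each $M_j$ is a manifold, so this makes sense. Just as $w_1$ is a Lagrange multiplier for minimizing $R$ with $F(x)$ prescribed, $w_{j+1}$ is one for minimizing $\frac12\|w_j\|^2$.

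We say that $x^\dagger$ satisfies the *source condition of depth $m$* if there is a point $(x^\dagger,w_1^\dagger,\dots,w_m^\dagger)\in M_m$. For a linear operator $A$ between Hilbert spaces and $R=\frac12\|\cdot-x_*\|^2$, the defining equations are $x-x_*=A^*w_1$ and $w_j=(AA^*)^{2^{j-1}}w_{j+1}$. The condition is then the classical one,
$$x^\dagger-x_*\in\mathcal R\big((A^*A)^{(2^m-1)/2}\big),$$
for which the optimal rate in norm is $O(\delta^{1-2^{-m}})$, see [5].

The next proof combines the convexification known from augmented Lagrangians with the argument behind Glaeser's inequality [6].

**Lemma 2.8.** *Let (H9) hold. For $1\le j\le m$, the set $M_j$ is a manifold of class $C^{m+1-j}$ modelled on $Y$. If $j<m$, then for each point of $M_{j+1}$ there are $c,\kappa>0$ such that*

$$\tfrac12\|\bar w_j\|^2-\tfrac12\|w_j\|^2-\langle w_{j+1},F(\bar x)-F(x)\rangle+\tfrac\kappa2\|F(\bar x)-F(x)\|^2\ge c\|\bar w_j-w_j\|^2\tag{2.16}$$

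*for all $(x,w_1,\dots,w_{j+1})\in M_{j+1}$ near this point and all $(\bar x,\bar w_1,\dots,\bar w_j)\in M_j$ near its projection to $M_j$.*

*Proof.* We include the following statement in an induction on $j$. Near a given point of $M_j$, at which $F(x)=z_0$, there is a chart
$$u=w_j+\sigma(F(x)-z_0),\qquad\sigma\ge0,$$
whose inverse is of class $C^{m+1-j}$ and in which $Z(u):=F(x)$ is the gradient of a convex function.

For $j=1$ take $\sigma=0$. By (2.7), $x$ minimizes $R-\langle u,F\rangle$ on $\mathcal D$. Hence $Z(u)$ is a subgradient of the convex function $u\mapsto\sup_{\mathcal D}(\langle u,F\rangle-R)$. Being continuous, $Z$ is its gradient.

Let the statement hold for some $j<m$, and fix a point of $M_{j+1}$ with last entries $w_j^0,w_{j+1}^0$. Its projection has the coordinate $u^0=w_j^0$. In the chart, $\frac12\|w_j\|^2$ becomes
$$P(u):=\tfrac12\|u-\sigma(Z(u)-z_0)\|^2.$$
Put $Q(u):=P(u)+\frac\kappa2\|Z(u)-z_0\|^2$ and $u':=w_{j+1}+\kappa(Z(u)-z_0)$. Then $u$ is critical for $P-\langle w_{j+1},Z\rangle$ if and only if it is critical for $Q-\langle u',Z\rangle$. With $S:=Z'(u^0)$ and $b:=\sigma w_j^0+w_{j+1}^0$, the Hessian of the latter function at the fixed point is
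$$H(h)=\|h-\sigma Sh\|^2+\kappa\|Sh\|^2-\langle b,Z''(u^0)(h,h)\rangle.$$

Since $Z$ is of class $C^2$ and is the gradient of a convex function, $Z'$ is positive semidefinite and $\langle\cdot,Z''(u^0)(\cdot,\cdot)\rangle$ is symmetric. For a sufficiently small $\tau>0$ and all $h$ we therefore have
$$0\le\langle Z'(u^0-\tau b)h,h\rangle\le\langle Sh,h\rangle-\tau\langle b,Z''(u^0)(h,h)\rangle+\tfrac\tau8\|h\|^2.$$
This implies $\langle b,Z''(u^0)(h,h)\rangle\le\frac14\|h\|^2+2\tau^{-2}\|Sh\|^2$. Also $\|h-\sigma Sh\|^2\ge\frac12\|h\|^2-\sigma^2\|Sh\|^2$. The choice $\kappa:=\sigma^2+2\tau^{-2}$ thus gives $H(h)\ge\frac14\|h\|^2$.

By continuity, $Q-\langle u',Z\rangle$ is strongly convex on a ball $B$ around $u^0$, uniformly for $u'$ near $w_{j+1}^0$. By the implicit function theorem it has a critical point $u(u')$ in $B$, necessarily unique, and $u'\mapsto u(u')$ is of class $C^{m-j}$. Hence $u'$ is a chart of $M_{j+1}$. As for $j=1$, $Z(u(u'))$ is the gradient of the convex function $u'\mapsto\sup_B(\langle u',Z\rangle-Q)$. This completes the induction.

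Finally, strong convexity gives
$$Q(\bar u)-Q(u)-\langle u',Z(\bar u)-Z(u)\rangle\ge c'\|\bar u-u\|^2$$
for $u=u(u')$ and $\bar u\in B$. The left-hand side is that of (2.16), and $w_j$ is a locally Lipschitz function of $u$. $\square$

We call a point of $M_j$ *minimal* if its last entry has the least norm among those compatible with the other entries. The compatible last entries form a convex set, which is a closed affine subspace if $j\ge2$, and $F(x)$ is constant on it. It follows that the projection of a point of $M_{j+1}$ to $M_j$ is always minimal.

The next lemma identifies the iterated slopes with the norms of the multipliers. We suppress the indices of sequences, and all assertions hold from some index on.

**Lemma 2.9.** *Let (H9) hold, let $1\le j\le m$, and let $\pi^\dagger=(x^\dagger,w_1^\dagger,\dots,w_j^\dagger)\in M_j$ be minimal. Consider a sequence of pairs $(\delta,z)$ with $\delta\to0$, $z\to y$ and $\lambda_{j-1}\|z-y\|^2\to0$.*

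(a) *If $z=F(x)$ for points $\pi=(x,w_1,\dots,w_j)\in M_j$ with $\pi\to\pi^\dagger$, then $V_j(z)\le\frac12\|w_j\|^2$.*

(b) *If $\limsup V_j(z)\le\frac12\|w_j^\dagger\|^2$, then there are points $\pi$ as in* (a) *with $V_j(z)=\frac12\|w_j\|^2$.*

(c) *If, in* (b), *$j<m$ and $V_{j+1}(z)<\infty$, then there are $w_{j+1}$ with $(\pi,w_{j+1})\in M_{j+1}$ and $\frac12\|w_{j+1}\|^2\le V_{j+1}(z)$.*

*Proof.* We first show that (a) and (b) imply (c) for the same $j$. Use the chart at $\pi^\dagger$ from the previous proof, and let $u$ be the coordinate of $\pi$. Eventually $V_j(Z(\bar u))\le P(\bar u)$ for all $\|\bar u-u\|\le\delta$, since a sequence of counterexamples would contradict (a). With $\ell:=(2V_{j+1}(z))^{1/2}$, (2.1) gives
$$P(u)\le P(\bar u)+\ell\|Z(\bar u)-Z(u)\|+\lambda_j\|Z(\bar u)-Z(u)\|^2$$
for these $\bar u$. Letting $\bar u\to u$, we find $|P'(u)h|\le\ell\|Z'(u)h\|$ for all $h$. By the Hahn–Banach theorem there is a $w_{j+1}$ with $\|w_{j+1}\|\le\ell$ and

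$$P'(u)h=\langle w_{j+1},Z'(u)h\rangle\quad\text{for all }h\in Y.\tag{2.17}$$

This is (c). We now prove (a) and (b) by induction.

For $j=1$, (a) is Lemma 2.1(b). In (b), choose $x$ with $F(x)=z$ and $R(x)=V_0(z)$. By Lemma 2.1(a), $x$ has a source element $w_1$ with $\|w_1\|\le L_1(x)$. Since $L_1(x)$ is bounded, (2.3) gives $R(x)\le R(x^\dagger)+o(1)$. Then (2.7) at $x^\dagger$ and strong convexity yield $x\to x^\dagger$.

Passing to the limit in the inequality that defines source elements, we see that each weak cluster point of $w_1$ is a source element of $x^\dagger$. Its norm is at most $\|w_1^\dagger\|$, so it equals $w_1^\dagger$. As $\limsup\|w_1\|\le\|w_1^\dagger\|$, the convergence is strong. Hence $(x,w_1)\in M_1$, and (a) gives the equality in (b).

Let the lemma hold for some $j<m$. Consider a minimal point $(\pi^\dagger,w_{j+1}^\dagger)\in M_{j+1}$ and a sequence with $\lambda_j\|z-y\|^2\to0$. Recall that $\pi^\dagger$ is minimal as well.

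Suppose that (a) fails at level $j+1$ for points $(\pi,w_{j+1})$. By induction, $V_j(z)\le\frac12\|w_j\|^2$. Along a subsequence there are then points $\bar z$ with
$$V_j(\bar z)+\|w_{j+1}\|\|\bar z-z\|+\lambda_j\|\bar z-z\|^2<\tfrac12\|w_j\|^2.$$
In particular, $\lambda_j\|\bar z-z\|^2$ is bounded. Since $\lambda_j\to\infty$ and $\lambda_{j-1}/\lambda_j\to0$, part (b) at level $j$ applies to $\bar z$. It gives points $\bar\pi\to\pi^\dagger$ with $F(\bar x)=\bar z$ and $V_j(\bar z)=\frac12\|\bar w_j\|^2$. The last display then contradicts (2.16) as soon as $\lambda_j\ge\kappa/2$.

In (b) at level $j+1$, the values $V_{j+1}(z)$ are bounded. Inserting $\bar z=y$ into (2.1) and using (a) for the constant sequence $\pi^\dagger$, we get
$$V_j(z)\le V_j(y)+o(1)\le\tfrac12\|w_j^\dagger\|^2+o(1).$$
Parts (b) and (c) at level $j$ provide $(\pi,w_{j+1})\in M_{j+1}$ with $\pi\to\pi^\dagger$ and $\frac12\|w_{j+1}\|^2\le V_{j+1}(z)$. Equation (2.17) passes to weak cluster points of $w_{j+1}$. Minimality therefore implies $w_{j+1}\to w_{j+1}^\dagger$, exactly as for $j=1$. Equality follows from (a). $\square$

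**Theorem 2.10.** *Let (H9) hold, let $x^\dagger$ satisfy the source condition of depth $m$, and let $k(\delta)\ge m$ for small $\delta$. Then*
$$D_\xi(x_k^\delta,x^\dagger)=O\big(\delta^{2-2^{1-m}}\big)\qquad\text{and}\qquad\|x_k^\delta-x^\dagger\|=O\big(\delta^{1-2^{-m}}\big).$$

*Proof.* It suffices to argue along an arbitrary sequence $\delta\to0$. We may assume that $(x^\dagger,w_1^\dagger,\dots,w_m^\dagger)$ is minimal. Lemma 2.9(a) gives $V_j(y)\le\frac12\|w_j^\dagger\|^2$ for $1\le j\le m$.

Put $z:=F(x_k^\delta)$. By Lemma 2.3 and $\delta\psi_m(\delta)\le V_m(y)$, we have $\|z-y\|\le4\delta$ and $V_m(z)=O(1)$. Hence (2.1) with $\bar z=y$ yields
$$V_{m-1}(z)\le\tfrac12\|w_{m-1}^\dagger\|^2+O(\delta).$$
By Lemma 2.9(b) there are points $(x,w_1,\dots,w_{m-1})\in M_{m-1}$ that tend to $(x^\dagger,w_1^\dagger,\dots,w_{m-1}^\dagger)$ and satisfy $F(x)=z$ and $\frac12\|w_{m-1}\|^2=V_{m-1}(z)$. By (2.7), $x$ is the only minimizer of $R$ among the preimages of $z$, so $x=x_k^\delta$.

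Let $e_j:=\|w_j-w_j^\dagger\|$. Inequality (2.16) with $j=m-1$ and the multiplier $w_m^\dagger$ gives $e_{m-1}^2=O(\delta)$. For $1\le j<m-1$ we can apply (2.16) to our two points in both orders. Adding the two inequalities, we obtain
$$2c\,e_j^2\le\langle w_{j+1}-w_{j+1}^\dagger,z-y\rangle+\kappa\|z-y\|^2\le4\delta e_{j+1}+16\kappa\delta^2.$$
By induction, $e_{m-i}=O(\delta^{1-2^{-i}})$ for $1\le i\le m-1$. In the same way, (2.7) applied in both orders gives
$$(1-c_F\|w_1^\dagger\|)D_\xi(x,x^\dagger)\le\langle w_1-w_1^\dagger,z-y\rangle\le4\delta e_1=O\big(\delta^{2-2^{1-m}}\big).$$
The estimate in norm follows from strong convexity. $\square$

*Remark 2.11.* The source condition of depth $m$ is never void under (H9). Let $(x^\dagger,w_1^\dagger,\dots,w_j^\dagger)\in M_j$ be minimal, with $j<m$. By (2.2) there are points $z$ with $\|z-y\|\le\delta$, $V_j(z)\le V_j(y)$ and $V_{j+1}(z)<\infty$. Lemma 2.9 turns them into points of $M_{j+1}$ whose first two entries tend to $(x^\dagger,w_1^\dagger)$. Their first entries satisfy (H9) for their own exact data, so the argument can be repeated. Thus every $x^\dagger$ as in (H9) is a limit of solutions of depth $m$.

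**3. Application to integral equations of the first kind.** As in [19], let $X=W_0^{1,q}[0,1]$ with norm $\|x'\|_{L^q}$ and $Y=L^r[0,1]$, where $1<q\le2$ and $1<r<\infty$. Let
$$F(x)(t):=\int_0^1\Phi(\tau,t,x(\tau))\,d\tau,\qquad R(x):=\frac1q\|x-x_*\|^q.$$
For simplicity we assume that $\Phi$ and all its derivatives in the third variable are continuous. We suppose that $F(x_*)\ne y$ and take for $\mathcal D$ a closed ball around $x_*$ with $x^\dagger$ in its interior.

Since $X$ embeds compactly into $C[0,1]$, the operator $F$ is of class $C^\infty$, has a Lipschitz continuous derivative on $\mathcal D$, and maps weakly convergent sequences to strongly convergent ones. The functional $R$ is differentiable and strongly convex on $\mathcal D$, and $Y$ is $s$-smooth with $s=\min\{r,2\}$; see, e.g., [21]. Hence (H1)–(H3) and (H6) hold, and so do (2.6) and the first inequality of (H8), with $c_F=c_L/c_R$. We write
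$$A:=F'(x^\dagger),\qquad g:=(x^\dagger-x_*)',\qquad J(\theta):=|\theta|^{q-1}\operatorname{sgn}\theta.$$

The source condition used in [19] is

$$-(J(g))'=A^\#w,\qquad c_F\|w\|<1,\tag{3.1}$$

and there it leads to the error $O(\delta^{1/2})$ in $X$. We may replace $w$ by the solution of (3.1) with minimal norm. Theorem 2.6(a) then gives $\|x_k^\delta-x^\dagger\|=o(\delta^{1/2})$ under the same condition.

Suppose in addition that, for some $v\in X$ and $c>0$,

$$w=c\,|Av|^{r-1}\operatorname{sgn}(Av),\qquad|v'|\le C|g|\quad\text{a.e.}\tag{3.2}$$

Taylor's formula gives $D(x^\dagger-tv)=O(t^2)$, and by Remark 2.7 the error is $O(\delta^{s/(s+1)})$.

Suppose further that there is an $\omega\in Y^*$ with

$$(q-1)\int_{\{g\ne0\}}|g|^{q-2}v'h'\,d\tau-\langle w,F''(x^\dagger)(v,h)\rangle=\langle\omega,Ah\rangle\quad\text{for all }h\in X.\tag{3.3}$$

We show that this implies (H8). For all real $\theta$,
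$$|J(1+\theta)-1-(q-1)\theta|\le C\,(J(1+\theta)-1)\,\theta,$$
because the quotient of the two sides is continuous for $\theta\ne0$ and stays bounded as $\theta\to0$ and as $|\theta|\to\infty$. Let $h=x-x^\dagger$ and $\theta=h'/g$. By homogeneity and $|v'|\le C|g|$, the first term in (3.3) differs from $\langle R'(x)-R'(x^\dagger),v\rangle$ by at most
$$C\int_0^1(J(g+h')-J(g))\,h'\,d\tau=CE(x).$$
The term $\langle w,F''(x^\dagger)(v,h)\rangle$ differs from $\langle w,(F'(x)-A)v\rangle$ by at most $C\|h\|^2\le CE(x)$. With (3.3) and (2.6) we obtain
$$|\langle G'(x),v\rangle|\le C(\|F(x)-y\|+E(x)),\qquad\|(F'(x)-A)v\|^s\le CE(x)^{s/2}.$$
Both $E$ and the residual are bounded on $\mathcal D$. After normalizing $v$, (H8) therefore holds whenever $\gamma/\nu\le s/2$, in particular for $\gamma=\min\{1,s/(3-s)\}$. Theorem 2.6(b) yields
$$\|x_k^\delta-x^\dagger\|=O(\delta^{\nu/2}),\qquad\nu=\min\Big\{2-\frac1s,\ \frac2{3-s}\Big\}>\frac{2s}{s+1}.$$
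For $r\ge2$ the error is $O(\delta^{3/4})$, compared with $O(\delta^{1/2})$ in [19] and with the enhanced rate $O(\delta^{2/3})$ of (1.2).

Conditions (3.1)–(3.3) can be met for all $q$ and $r$. Take the Hammerstein operator $F(x)=K(x^3)$ of [19], where $K$ is the inverse of $-d^2/d\tau^2$ with Dirichlet conditions. Let $x^\dagger\in X$ be smooth, positive in $(0,1)$ and symmetric about $1/2$. Let $v\in C_c^\infty(0,1)$ be nonzero, nonnegative, symmetric, and constant near $1/2$. Define $w$ by the equation in (3.2), and define $g$, and with it $x_*$, by
$$J(g(\tau))=\int_\tau^{1/2}3(x^\dagger)^2\,Kw\,dt.$$
The function $g$ is odd about $1/2$, so $x_*\in X$. As $c\to0$ we have $w\to0$ and $x_*\to x^\dagger$, so (3.1) holds for small $c$ on a ball of fixed radius. By (2.7), $x^\dagger$ is then $R$-minimizing.

Near the support of $v'$, the function $g$ is smooth and has no zero, which gives the bound in (3.2). The left-hand side of (3.3) equals $\int_0^1\phi h\,d\tau$ with
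$$\phi=-(q-1)(|g|^{q-2}v')'-6x^\dagger v\,Kw\in C_c^\infty(0,1).$$
Hence (3.3) holds with $\omega=-\big(\phi/(3(x^\dagger)^2)\big)''$.

Finally, we return to general $\Phi$. Let $r=2$, and let $q_*=q/(q-1)$ be an even integer, i.e., $q=2,\frac43,\frac65,\dots$. Each $\zeta\in X^*$ has the form $\langle\zeta,h\rangle=\int_0^1\chi h'\,d\tau$ with a unique $\chi\in L^{q_*}$ of mean zero, and
$$R^*(\zeta)=\langle\zeta,x_*\rangle+\min_{\theta\in\mathbf R}\frac1{q_*}\int_0^1(\chi-\theta)^{q_*}\,d\tau.$$
The integral is a continuous polynomial in $(\chi,\theta)$, and its second derivative in $\theta$ is positive if $\zeta\ne0$. By the implicit function theorem, $R^*$ is of class $C^\infty$ away from $0$. Since $x^\dagger\ne x_*$, we have $\xi\ne0$, so (3.1) implies (H9) for every $m$.

If $k(\delta)\to\infty$, the single method (2.4) therefore recovers, for every $m\ge2$, each solution that satisfies (3.1) and the source condition of depth $m$ with the error $O(\delta^{1-2^{-m}})$ in $W_0^{1,q}[0,1]$.
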